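\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{A Uniform Second-Order Expansion for the\\ General Sequential Sampling Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the expected sample size of the sampling scheme $\mathcal M(\rho,k)$ of Hu and Zhuang, which takes groups of $k$ observations until about a proportion $\rho$ of the optimal sample size $n^*$ is reached, and then ends with one batch. For fixed $\rho$ and $k$, their theorem locates this expectation within an interval of length one. We prove an expansion that is uniform in $\rho$, $k$ and the pilot size. It provides: i) the exact second-order constant, which depends on the arithmetic of $k/\rho$; ii) under mild regularity, a vanishing remainder for group sizes up to order $n^*$, with the optimal rate $1/n^*$ for the sequential stage when $\rho$ and $k$ are fixed; iii) a sharp critical group size, of order $\sqrt{n^*/\log n^*}$, beyond which the classical formula fails by an unbounded oscillating term. Two estimation problems illustrate the results, and the new constants agree with published simulations.
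\end{abstract}

\section{Introduction}

Sequential estimation goes back to Anscombe (1953), Robbins (1959) and Chow and Robbins (1965), whose rules inspect the data after every observation. Woodroofe (1977) evaluated the expected sample size of such rules up to $o(1)$. Two devices reduce the number of inspections: acceleration, due to Hall (1983) and reformulated by Mukhopadhyay (1996), and sampling in groups of equal size, studied by Mukhopadhyay and Wang (2020). Hu and Zhuang (2022) combined them in one scheme, $\mathcal M(\rho,k)$. Their work appeared in journal form as Hu and Zhuang (2025); our references to formulas and tables are to the 2022 version.

Let $W_1,W_2,\dots$ be i.i.d.\ positive random variables with mean $\theta$, variance $\tau^2$ and partial sums $S_j$. Fix $\delta>0$ and a real sequence $l(j)$. Our standing assumption is that of Hu and Zhuang.
\begin{itemize}
\item[(C1)] $W_1$ has a continuous distribution function and finite moments of all positive orders. For some $B,\alpha>0$, $P(W_1\le x)\le Bx^\alpha$ for all $x>0$. Also, $l(j)=1+l_0j^{-1}+o(j^{-1})$.
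\end{itemize}
For integers $k,m\ge1$ and $0<\rho\le1$, put $a=\rho n^*$ and
\begin{equation}\label{rule}
\begin{split}
t_1&=\inf\{n\ge m:\ S_{kn}\le \theta\,kn\,(kn/a)^{\delta}\,l(kn)\},\\
t_2&=\lceil\rho^{-1}(kt_1+h)\rceil .
\end{split}
\end{equation}
The sequential stage uses $kt_1$ observations, and $t_2$ is the final sample size. The scheme $\mathcal M(\rho,k)$ has $h=0$. We allow any real offset $h$, since the standard applications have $h=1$. Define
\begin{equation}\label{eta}
\eta(k)=\frac k2-\frac{\tau^2}{2\delta\theta^2}-\frac{l_0}{\delta}
-\frac1{\delta\theta}\sum_{r=1}^\infty\frac1rE\big[\{S_{kr}-(1+\delta)\theta kr\}^+\big].
\end{equation}

\begin{theorem}[Hu and Zhuang, 2022, Theorem 2.1]\label{old}
Fix $k$ and $\rho$, and let $h=0$. If $m\to\infty$, $n^*$ is bounded by a power of $m$, and $\limsup km/n^*<\rho$, then
\begin{gather*}
E[kt_1-\rho n^*]=\eta(k)+o(1),\\
\rho^{-1}\eta(k)+o(1)\le E[t_2-n^*]\le\rho^{-1}\eta(k)+1+o(1).
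\end{gather*}
For $\rho=1$ the lower bound is attained.
\end{theorem}
We have corrected two misprints. Their (1.2) has $\theta^2\tau^2$ in place of $\tau^2/\theta^2$, although their examples use the latter. Their pilot condition is printed with $m$ in place of $km$, which is needed because $kt_1\ge km$.

The first assertion of Theorem \ref{old} is Woodroofe's expansion applied to the group totals. Nonlinear renewal theory has extended that expansion considerably; see Lai and Siegmund (1979), Zhang (1988) and Nagai and Zhang (2006). Woodroofe and Keener (1987) obtained a two-term expansion for the distribution of the stopping time. These results concern a fixed increment distribution, and hence a fixed $k$. The number of sampling operations then remains proportional to $n^*$.

The gap of one in the second assertion comes from rounding. In two-stage and three-stage sampling, a continuous variable is rounded and its fractional part is asymptotically uniform, which contributes $1/2$ (Hall, 1981; Aoshima and Takada, 2000). Janson (2006) used Fourier series to describe the oscillations that rounding can produce, and we use the same device. In \eqref{rule}, however, the variable rounded at the last step already lies on a lattice, so that $1/2$ is not always the answer.

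In this paper, we let $\rho$, $k$ and $m$ depend on $n^*$ and improve Theorem \ref{old} in three ways:
\begin{itemize}
\item[(i)] we give one expansion for all group sizes, with a uniform remainder;
\item[(ii)] we find how fast $k$ may grow before the formula $\eta(k)+o(1)$ fails, including the constant and the transition window;
\item[(iii)] we replace the two bounds on $E[t_2-n^*]$ by an equality.
\end{itemize}
The proof does not use a renewal theorem. It combines a last-exit decomposition, a standard tool of fluctuation theory, with an identity of Kac (1954) and Edgeworth expansions for the ungrouped sums $S_j$. These expansions do not involve $k$, which is the reason for the uniformity.

Section 2 states the results. Sections 3 and 4 apply them to a normal mean and to a negative exponential location. Section 5 contains the proofs, and Section 6 gives some closing comments.

\section{The Scheme $\mathcal M(\rho,k)$ with Arbitrary $\rho$ and $k$}

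We call a design $(\rho,k,m,h)$ \emph{admissible} if
\begin{equation}\label{adm}
(\alpha\delta)^{-1}<km\le a-a^{2/3}.
\end{equation}
This covers the designs of Theorem \ref{old} for large $n^*$. It also permits a fixed pilot size, and groups of size comparable to $a$. For rates of convergence we use a further condition, whose density requirement holds for every gamma distribution.
\begin{itemize}
\item[(C2)] $W_1$ has a density $f$ with $\sup_x xf(x)<\infty$, $l(j)=1+l_0j^{-1}+O(j^{-2})$, and $km\ge2(\alpha\delta)^{-1}$.
\end{itemize}

Write
\[
\nu=\frac{\tau}{\delta\theta},\qquad w=\nu\sqrt a,\qquad s=\frac wk,\qquad \psi(x)=\lceil x\rceil-x .
\]
Here $w$ is the asymptotic standard deviation of the ungrouped stopping time, and $s$ measures it in groups. Let $Z$ be standard normal, with distribution function $\Phi$ and density $\phi$, and let $H_d=(-1)^d\phi^{(d)}/\phi$ be the Hermite polynomials. With $\gamma_1$ and $\gamma_2$ the skewness and excess kurtosis of $W_1$, define polynomials in $u$ by
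\begin{align*}
z_1&=\frac{\delta\nu}{2}u^2+\frac{l_0}{\delta\nu},\qquad
z_2=\frac{\nu^2(4\delta^2-6\delta-1)}{24}u^3+l_0\Big(1-\frac1{2\delta}\Big)u,\\
p_1&=z_1-\frac{\gamma_1}{6}H_2,\\
p_2&=z_2-\frac{uz_1^2}{2}+\frac{\gamma_1}{12}(2z_1H_3+\nu uH_2)-\frac{\gamma_2}{24}H_3-\frac{\gamma_1^2}{72}H_5 .
\end{align*}
Set $G=\Phi+(a^{-1/2}p_1+a^{-1}p_2)\phi$ and $M=\lceil(a+wZ)/k\rceil$. The two terms missing from Theorem \ref{old} are
\begin{equation}\label{terms}
\Theta=k\int_{-\infty}^\infty\Big\{\psi\Big(\frac{a+wu}{k}\Big)-\frac12\Big\}G'(u)\,du,
\qquad
R=E\Big[\psi\Big(\frac{kM+h}{\rho}\Big)\Big].
\end{equation}
Both are explicit Gaussian integrals, and Theorems \ref{osc} and \ref{round} evaluate them. Our main result is the following.

\begin{theorem}\label{main}
Assume (C1). There are a constant $C$ and a function $\varepsilon(a)\to0$, both free from $(\rho,k,m,h)$, such that for all large $a=\rho n^*$ and all admissible designs,
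\begin{align}
\big|E[kt_1-a]-\eta(k)-\Theta\big|&\le\varepsilon(a)\Big(1+\frac k{\sqrt a}\Big),\label{m1}\\
\Big|E[t_2-n^*]-\frac{\eta(k)+h+\Theta}{\rho}-R\Big|&\le\frac{\varepsilon(a)}{\rho}\Big(1+\frac k{\sqrt a}\Big)+\frac C{\sqrt a}.\label{m2}
\end{align}
If (C2) also holds, one may take $\varepsilon(a)=C/a$. In general, this cannot be improved to $o(1/a)$.
\end{theorem}

Under (C2), the remainder in \eqref{m1} is $O(a^{-1})$ for $k\le\sqrt a$, and it is $O(a^{-1/2})$ for every admissible $k$. The remainder in \eqref{m2} tends to zero for every admissible $k$ if $\rho^3n^*\to\infty$. For $k\le\sqrt a$ it is enough that $\rho^2n^*\to\infty$.

We next determine when $\Theta$ matters. For given $k$ and $m$, put
\[
D(a)=E[kt_1-a]-\eta(k),\qquad \kappa=4\pi^2s^2-\log a+\log\log a .
\]
Equivalently, $k=2\pi\nu\{a/(\log a-\log\log a+\kappa)\}^{1/2}$.

\begin{theorem}\label{osc}
Assume (C1), and take any sequence of admissible designs with $a\to\infty$.
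\begin{enumerate}
\item[(i)] Oscillating Term: uniformly in $k$,
\[
\Theta=\frac k\pi\sum_{j=1}^\infty\frac{e^{-2\pi^2j^2s^2}}{j}\sin\frac{2\pi ja}{k}
+O\Big(\frac k{\sqrt a}(1+s)^6e^{-2\pi^2s^2}\Big).
\]
\item[(ii)] Small and Critical Groups: if $\kappa$ is bounded below, then
\[
D(a)=2\nu e^{-\kappa/2}\sin(2\pi a/k)+o(1).
\]
In particular, $D(a)\to0$ if $\kappa\to\infty$.
\item[(iii)] Large Groups: if $\kappa\to-\infty$, then
\[
\sup_{a\le a'\le a+k}D(a')\to\infty,\qquad \inf_{a\le a'\le a+k}D(a')\to-\infty .
\]
\end{enumerate}
\end{theorem}

This theorem shows how many sampling operations can be saved. Fix $\rho<1$ and $m\ge1/(2-2\rho)$, and take $h=-k/2$; the bound on $m$ ensures $t_2\ge kt_1$. Since $\eta(k)-k/2$ is bounded in $k$, $E[t_2-n^*]$ stays bounded whenever $\kappa$ is bounded below. For bounded $\kappa$, the expected number of operations is
\[
E[t_1]-m+2\sim\frac{\sqrt{\rho n^*\log n^*}}{2\pi\nu},
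\]
instead of a multiple of $n^*$. If $\kappa\to-\infty$, no single offset $h$ keeps $E[t_2-n^*]$ bounded as the unknown $\rho n^*$ ranges over $[a,a+k]$.

It remains to evaluate $R$. Let $\|x\|$ be the distance from $x$ to the nearest integer.

\begin{theorem}\label{round}
The rounding term has the following properties.
\begin{enumerate}
\item[(i)] Rational Approximation: if $p$ and $q\ge1$ are coprime integers and $\zeta=qk/\rho-p$, then
\[
\Big|R-\frac{q-1}{2q}-\frac1qE\Big[\psi\Big(\zeta M+\frac{qh}{\rho}\Big)\Big]\Big|\le5\Big(|\zeta|+\frac qs\Big).
\]
\item[(ii)] Equidistribution: $R\to1/2$ along any sequence of designs for which $s\|qk/\rho\|\to\infty$ for every fixed integer $q\ge1$.
\item[(iii)] Exact Second-Order Efficiency: under (C1) and \eqref{adm}, for fixed $\rho,k,h$ and as $n^*\to\infty$,
\[
E[t_2-n^*]=\rho^{-1}\{\eta(k)+h\}+R_0+o(1),
\]
where
\[
R_0=\begin{cases}
\dfrac{q-1}{2q}+\dfrac1q\psi\Big(\dfrac{qh}\rho\Big)&\text{if $k/\rho=p/q$ in lowest terms},\\[2mm]
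1/2&\text{if $\rho$ is irrational}.
\end{cases}
\]
For rational $\rho$, the remainder is $O(1/\sqrt{n^*})$ under (C2).
\end{enumerate}
\end{theorem}

For $h=0$, the constant $R_0$ is $(q-1)/(2q)$ or $1/2$. Thus the lower bound of Theorem \ref{old} is exact precisely when $k/\rho$ is an integer, and the upper bound is always too large by at least $1/2$.

\section{Minimum Risk Point Estimation for a Normal Mean}

Consider $N(\mu,\sigma^2)$ observations under the loss $A(\bar X_n-\mu)^2+cn$, for which $n^*=\sigma\sqrt{A/c}$. With $\hat\sigma_n$ the sample standard deviation, the procedure $\mathcal P(\rho,k)$ of Hu and Zhuang (2022) can be written as
\[
t_1=\inf\{n\ge m:\ kn+1\ge\rho\hat\sigma_{kn+1}\sqrt{A/c}\},\qquad
N_{\mathcal P}=\lceil\rho^{-1}(kt_1+1)\rceil .
\]
The Helmert transformation brings it into the form \eqref{rule}, with $W_1\sim\chi_1^2$, $\delta=2$, $l(j)=(1+1/j)^2$, $\alpha=1/2$ and $h=1$. Condition (C2) holds as soon as $km\ge2$. For fixed $\rho$ and $k$, Theorem \ref{round} gives
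\[
E[N_{\mathcal P}-n^*]=\rho^{-1}\eta_1(k)+R_0+o(1),\qquad
\eta_1(k)=\frac{k-1}2-\sum_{r=1}^\infty\frac{E[\{\chi^2_{kr}-3kr\}^+]}{2r}.
\]
Here $\nu=1/\sqrt2$, so the critical group size is asymptotic to $\pi\sqrt{2a/\log a}$.

Table \ref{T1} compares this limit with the simulations in Table 2 of Hu and Zhuang (2022). We show $\rho=0.8$, because $R_0=0$ for their other choices, $\rho=1$ and $\rho=0.5$. Every simulated value is within $1.2$ standard errors of the limit.

\begin{table}[ht]
\centering\footnotesize
\caption{$E[N_{\mathcal P}-n^*]$ for $\rho=0.8$: theory and published simulations (standard errors)}\label{T1}
\begin{tabular}{ccccccc}\hline
$k$&Earlier bounds&$R_0$&Limit&$n^*=100$&$n^*=200$&$n^*=400$\\\hline
1&$[-0.146,0.854]$&$3/8$&0.229&0.174 (0.081)&0.364 (0.113)&0.155 (0.159)\\
2&$[0.546,1.546]$&$1/2$&1.046&1.047 (0.080)&1.055 (0.112)&1.047 (0.158)\\
5&$[2.484,3.484]$&$3/8$&2.859&2.880 (0.084)&2.811 (0.113)&2.838 (0.159)\\\hline
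\end{tabular}
\end{table}

\section{Bounded Variance Point Estimation for a Negative Exponential Location}

Now consider negative exponential observations with location $\mu$ and scale $\sigma$. The sample minimum has variance at most $b^2$ once the sample size reaches $n^*=\sigma/b$. With $V_n$ the minimum variance unbiased estimator of $\sigma$, the procedure $\mathcal Q(\rho,k)$ is
\[
t_1=\inf\{n\ge m:\ kn+1\ge\rho V_{kn+1}/b\},\qquad N_{\mathcal Q}=\lceil\rho^{-1}(kt_1+1)\rceil .
\]
As in Section 4 of Hu and Zhuang (2022), it has the law of \eqref{rule} with $W_1\sim\chi^2_2$, $\delta=1$, $l(j)=1+1/j$, $\alpha=1$ and $h=1$. Again (C2) holds for $km\ge2$, and for fixed $\rho$ and $k$,
\[
E[N_{\mathcal Q}-n^*]=\rho^{-1}\eta_2(k)+R_0+o(1),\qquad
\eta_2(k)=\frac{k-1}2-\sum_{r=1}^\infty\frac{E[\{\chi^2_{2kr}-4kr\}^+]}{2r}.
\]
Here $\nu=1$, so the critical group size is asymptotic to $2\pi\sqrt{a/\log a}$. Table \ref{T2} uses the simulations in their Table 5, and the agreement is again within $1.2$ standard errors.

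\begin{table}[ht]
\centering\footnotesize
\caption{$E[N_{\mathcal Q}-n^*]$ for $\rho=0.8$: theory and published simulations (standard errors)}\label{T2}
\begin{tabular}{ccccccc}\hline
$k$&Earlier bounds&$R_0$&Limit&$n^*=100$&$n^*=200$&$n^*=400$\\\hline
1&$[-0.319,0.681]$&$3/8$&0.056&0.048 (0.117)&0.129 (0.160)&0.226 (0.225)\\
2&$[0.429,1.429]$&$1/2$&0.929&0.885 (0.116)&1.082 (0.159)&1.049 (0.224)\\
5&$[2.440,3.440]$&$3/8$&2.815&2.825 (0.116)&2.994 (0.159)&3.008 (0.226)\\\hline
\end{tabular}
\end{table}

\section{Proofs}

By scaling we take $\theta=1$, so that $\tau=\delta\nu$. Throughout, $a$ is large. The positive constants $C,c$ and all $O$-terms are free from the design. We treat both cases of Theorem \ref{main} together: $\varepsilon$ denotes a function of $a$ alone, which may increase from line to line. Under (C1) alone it satisfies $a^{-1/2}\le\varepsilon\to0$. Under (C2) it has the form $C/a$.

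Put
\begin{gather*}
e_j=j\{l(j)-1\},\qquad b_j=(j/a)^\delta(j+e_j),\qquad u_j=(j-a)/w,\\
I=\{j\in\mathbb Z:|u_j|\le a^{1/20}\},\qquad \omega(u)=(1+|u|)^{-2}.
\end{gather*}
Then $t_1=\inf\{n\ge m:S_{kn}\le b_{kn}\}$ and $e^*:=\sup_{j\ge a/2}|e_j-l_0|\le\varepsilon$. By \eqref{adm}, $k\le a$ and $km<\min I$. Comparison with an integral gives
\begin{equation}\label{grid}
k\sum_{n\in\mathbb Z}\omega(u_{kn})\le C(\sqrt a+k).
\end{equation}

We use three classical facts.

\smallskip\noindent\emph{Moments.} For every $L\ge2$, $E|S_j-j|^L\le C_Lj^{L/2}$ by the Marcinkiewicz--Zygmund inequality.

\smallskip\noindent\emph{Edgeworth expansions.} Let
\[
\Psi_j=\Phi-\Big\{\frac{\gamma_1H_2}{6\sqrt j}+\frac1j\Big(\frac{\gamma_2H_3}{24}+\frac{\gamma_1^2H_5}{72}\Big)\Big\}\phi,
\qquad \Delta_j(z)=P(S_j\le j+\tau\sqrt j\,z)-\Psi_j(z).
\]
Since $W_1$ is nonlattice, Esseen's theorem gives $\sup_z|\Delta_j(z)|=o(j^{-1/2})$ (Feller, 1971, Section XVI.4). The nonuniform Berry--Esseen bound gives $|\Delta_j(z)|\le Cj^{-1/2}(1+|z|)^{-3}$ (Petrov, 1975, Chapter V). If $W_1$ has a density, Cram\'er's condition holds, and the nonuniform expansion with five moments gives $|\Delta_j(z)|\le Cj^{-3/2}(1+|z|)^{-5}$ (Petrov, 1975, Chapter VI). Under (C1) we multiply the first two bounds, raised to the powers $1/3$ and $2/3$. Under (C2) we use the third. In both cases,
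\begin{equation}\label{edge}
|\Delta_j(z)|\le\varepsilon a^{-1/2}\omega(z)\qquad(j\in I,\ z\in\mathbb R).
\end{equation}

\smallskip\noindent\emph{Kac's identity.} A random walk $X_0=0,X_1,X_2,\dots$ with integrable i.i.d.\ steps satisfies $E\max_{0\le n\le r}X_n=\sum_{n=1}^rn^{-1}EX_n^+$ (Kac, 1954). At time $r$, the running maximum increases by $\{\min_{0\le n<r}(X_r-X_n)\}^+$. Reversing the order of the steps therefore gives
\begin{equation}\label{kac}
E\Big[\big\{\min_{1\le n\le r}X_n\big\}^+\Big]=r^{-1}E[X_r^+].
\end{equation}

\subsection{Proof of Theorem \ref{main}}

We need three lemmas. The first controls the indices outside $I$ and the shape of the boundary.

\begin{lemma}\label{L1}
\begin{enumerate}
\item[(i)] $\displaystyle a\sum_{km\le j<\min I}P(S_j\le b_j)+\sum_{j>\max I}jP(S_j>b_j)\le\varepsilon$.
\item[(ii)] For $j\in I$ and integers $d\ge1$, with $\beta_j=(1+\delta)(j/a)^\delta$,
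\[
b_{j+d}-b_j\ge(1+\delta/2)d,\qquad |b_{j+d}-b_j-\beta_jd|\le\varepsilon d^{2+\delta}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Condition (C1) gives $Ee^{-tW_1}\le B\Gamma(\alpha+1)t^{-\alpha}$. Chernoff's bound with $t=1/y$ then gives $P(S_j\le jy)\le(Cy^\alpha)^j$. Since $l$ is bounded,
\[
P(S_j\le b_j)\le(Cj/a)^{\alpha\delta j}.
\]
Let $j_0$ be the least integer with $\alpha\delta j_0>1$, or, under (C2), with $\alpha\delta j_0\ge2$. Then $km\ge j_0$. For $j_0\le j\le\sqrt a$, the last bound is at most $(Cj/a)^{\alpha\delta j_0}2^{j_0-j}$. These indices therefore contribute $O(a^{1-\alpha\delta j_0})\le\varepsilon$.

For $j>\sqrt a$ with $j\notin I$, we use
\[
b_j-j=(j+e_j)\{(j/a)^\delta-1\}+e_j,\qquad |(j/a)^\delta-1|\ge\frac{c|j-a|}{\max(j,a)}.
\]
Considering $j\le a/2$, $a/2<j\le2a$ and $j>2a$ in turn, we see that $b_j-j$ has the sign of $j-a$ and that $|b_j-j|/\sqrt j\ge c\max(j,a)^{1/20}$. Each remaining probability in (i) is thus at most
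\begin{equation}\label{tail}
P(|S_j-j|\ge|b_j-j|)\le C_L\max(j,a)^{-L}
\end{equation}
for every $L$, by Markov's inequality. This proves (i).

(ii) The function $x\mapsto(x/a)^\delta(x+l_0-e^*)$ has derivative at least $1+3\delta/4$ for $x\ge\min I$. It is at most $b_{j+d}$ at $j+d$, and at least $b_j-3e^*$ at $j$. Since $e^*\to0$, the first inequality follows.

On $[j,j+d]$ we have $1/2\le x/a\le3d$. Hence the second derivative of $x(x/a)^\delta$ and the first derivative of $(x/a)^\delta$ are both at most $Cd^\delta/a$ there. Taylor's formula gives $|b_{j+d}-b_j-\beta_jd|\le Cd^{2+\delta}/a+Ce^*d^\delta$.
\end{proof}

\begin{lemma}\label{L2}
There are fixed odd polynomials $A_1,A_2$ of degree at most three such that, for $j\in I$, $u=u_j$ and all $y\ge0$,
\begin{equation}\label{cdf}
|P(S_j\le b_j)-G(u)|\le\varepsilon a^{-1/2}\omega(u)
\end{equation}
and
\begin{multline}\label{local}
\Big|P(b_j-y<S_j\le b_j)-\frac{\phi(u)}{\delta w}\Big\{y+\frac{yA_1(u)+y^2A_2(u)}{\sqrt a}\Big\}\Big|\\
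\le\varepsilon a^{-1/2}\omega(u)(1+y)^9 .
\end{multline}
\end{lemma}
\begin{proof}
Write $j=a(1+v)$ with $v=\nu u/\sqrt a$, and put $z=(b_j-j)/(\tau\sqrt j)$. The binomial expansion gives
\begin{align*}
z&=\frac{\sqrt a}{\tau}\big\{(1+v)^{\delta+1/2}-(1+v)^{1/2}\big\}+\frac{e_j}{\tau\sqrt a}(1+v)^{\delta-1/2}\\
&=u+a^{-1/2}z_1(u)+a^{-1}z_2(u)+O\big(\varepsilon a^{-1/2}(1+u^4)\big),\\
j^{-1/2}&=a^{-1/2}\big\{1-\nu u/(2\sqrt a)+O(u^2/a)\big\}.
\end{align*}
Since $|u|\le a^{1/20}$, we have $\phi(z')\le C\phi(u)$ whenever $z'-u=O(a^{-1/4})$. For such $z'$, a fixed polynomial in $(u,z')$ times $\phi(z')$ is $O(\omega(u))$. This bounds all Taylor remainders below.

Expanding $\Psi_j(z)$ about $u$, and using $(H_2\phi)'=-H_3\phi$, we obtain $\Psi_j(z)=G(u)+O(\varepsilon a^{-1/2}\omega(u))$. Together with \eqref{edge}, this proves \eqref{cdf}.

Now let $y\le a^{1/4}$ and $t=y/(\tau\sqrt j)$. By \eqref{edge}, the probability in \eqref{local} equals
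\[
t\Psi_j'(z)-\tfrac12t^2\Psi_j''(z)+O\big((t^3+\varepsilon a^{-1/2})\omega(u)\big).
\]
Moreover,
\begin{align*}
\Psi_j'(z)&=\phi(u)\big\{1+a^{-1/2}(\gamma_1H_3(u)/6-uz_1(u))\big\}+O(\varepsilon\omega(u)),\\
\Psi_j''(z)&=-u\phi(u)+O(a^{-1/2}\omega(u)).
\end{align*}
Since $\tau\sqrt a=\delta w$, we obtain \eqref{local} with
\[
A_1=\gamma_1H_3/6-uz_1-\nu u/2,\qquad A_2=u/(2\tau).
\]
For $y>a^{1/4}$, the left side of \eqref{local} is at most $C(1+y)^2$. The right side is at least $ca^{-8/5}a^{7/4}(1+y)^2$, so the inequality holds in this range too.
\end{proof}

The next lemma treats paths that move back above the boundary after crossing it. For $i\ge m$ and $r\ge1$, let
\[
\xi_{i,r}=P\big(S_{ki}\le b_{ki},\ S_{k(i+n)}>b_{k(i+n)}\text{ for }1\le n\le r\big),
\]
and set $\xi_{i,r}=0$ for $i<m$. Split the event $\{t_1\le n\}$ according to the last $i\in[m,n]$ with $S_{ki}\le b_{ki}$. For $n\ge m$, this gives
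\begin{equation}\label{last}
P(t_1\le n)=P(S_{kn}\le b_{kn})+\sum_{r\ge1}\xi_{n-r,r},\qquad
\sum_{r\ge1}\xi_{n-r,r}\le P(S_{kn}>b_{kn}).
\end{equation}
Put $\mu_r(\beta)=r^{-1}E[\{S_{kr}-\beta kr\}^+]$ and $\mu_r=\mu_r(1+\delta)$.

\begin{lemma}\label{L3}
There are odd polynomials $Q_r$ of degree at most three such that the functions $g_r=\delta^{-1}(\mu_r+a^{-1/2}Q_r)\phi$ satisfy
\[
k\sum_{i\in\mathbb Z}\sum_{r\ge1}\big|\xi_{i,r}-w^{-1}g_r(u_{ki})\big|\le\varepsilon(1+k/\sqrt a).
\]
Both $\mu_r$ and the coefficients of $Q_r$ are $O((kr)^{-2})$.
\end{lemma}
\begin{proof}
We first bound the terms with $ki\notin I$. The corresponding values of $g_r$ contribute at most $\varepsilon$, by Gaussian decay and the coefficient bounds proved below. By \eqref{last}, the terms $k\xi_{i,r}$ with $k(i+r)>\max I$ add up to at most $k\sum_{j>\max I}P(S_j>b_j)$. All other nonzero terms with $ki\notin I$ have $km\le ki<\min I$ and $kr\le2a$. They add up to at most $2a\sum_{km\le j<\min I}P(S_j\le b_j)$. Lemma \ref{L1}(i) bounds both sums.

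Now let $j=ki\in I$, $u=u_j$ and $d=kr$. Write $S'_n=S_{j+n}-S_j$, and define
\begin{gather*}
Y=\Big\{\min_{1\le n\le r}(S'_{kn}-b_{j+kn}+b_j)\Big\}^+,\qquad
Y(\beta)=\Big\{\min_{1\le n\le r}(S'_{kn}-\beta kn)\Big\}^+,\\
\bar Y=\{S'_d-(1+\delta/2)d\}^+ .
\end{gather*}
These variables are independent of $S_j$, and
\begin{equation}\label{xi}
\xi_{i,r}=P(b_j-Y<S_j\le b_j).
\end{equation}
By \eqref{kac}, $EY(\beta)=\mu_r(\beta)$. By Lemma \ref{L1}(ii), each of $Y$, $Y(\beta_j)$ and $Y(1+\delta)$ lies in $[0,\bar Y]$, and
\begin{equation}\label{comp}
\begin{split}
|Y-Y(\beta_j)|&\le\varepsilon d^{2+\delta}\,\mathbf 1\{\bar Y>0\},\\
|Y(\beta_j)-Y(1+\delta)|&\le d\,|\beta_j-1-\delta|\,\mathbf 1\{\bar Y>0\}.
\end{split}
\end{equation}
On $\{\bar Y>0\}$ we have $|S_d'-d|\ge\delta d/2$ and $1+\bar Y\le C|S_d'-d|$. Hence, for every $L\ge1$,
\begin{equation}\label{Ybar}
E[(1+\bar Y)^L;\bar Y>0]\le C_Ld^{-3L}E|S_d-d|^{4L}\le C_Ld^{-L}.
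\end{equation}

Note that $\beta_j-1-\delta=(1+\delta)\tau u/\sqrt a+O(u^2/a)$ and $\mu_r'(\beta)=-kP(S_d>\beta d)$. Put $\lambda_r=(1+\delta)\tau\mu_r'(1+\delta)$ and $\vartheta_r=E[Y(1+\delta)^2]$. The numbers $\mu_r,\lambda_r,\vartheta_r$ do not depend on $j$, and by \eqref{Ybar} they are $O(d^{-2})$. We claim that
\begin{align}
EY&=\mu_r+\lambda_ru/\sqrt a+O\big(\varepsilon(1+u^2)d^{-2}\big),\label{EY}\\
EY^2&=\vartheta_r+O\big((\varepsilon+a^{-1/2})(1+|u|)d^{-2}\big).\label{EY2}
\end{align}
Equation \eqref{EY2} follows from \eqref{comp} and \eqref{Ybar}. Under (C1) alone, so does \eqref{EY}, because then $a^{-1/2}\le\varepsilon$.

Under (C2), \eqref{comp} and \eqref{Ybar} give $EY=\mu_r(\beta_j)+O(\varepsilon d^{-2})$. So \eqref{EY} follows from Taylor's formula if $\mu_r'$ has Lipschitz constant $O(d^{-2})$ on $[1+\delta/2,\infty)$. For this it suffices that the density $f_d$ of $S_d$ satisfy
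\begin{equation}\label{dens}
f_d(x)\le Cd^{-4}\qquad\text{for }x\ge(1+\delta/2)d .
\end{equation}
Writing $x=y+(x-y)$ in the convolution integral shows, by induction, that $xf_d(x)\le Cd$ for all $x$. This settles $d=1$.

For $d\ge2$, write $d=d_1+d_2$ with integers $d_1,d_2\ge d/3$, and put $c_0=\min(\delta,1)/8$. Suppose $y_1+y_2=x\ge(1+\delta/2)d$. Then for some $n\in\{1,2\}$ we have $|y_n-d_n|\ge c_0d$ and $y_{3-n}\ge c_0d$. Indeed, if some $y_n<c_0d$, that index works; otherwise choose $n$ with $y_n-d_n\ge\delta d/4$. Bounding the density at $y_{3-n}$ by $C/c_0$ in $f_d=f_{d_1}*f_{d_2}$, we find
\[
f_d(x)\le\frac C{c_0}\sum_{n=1}^2P(|S_{d_n}-d_n|\ge c_0d)=O(d^{-4}).
\]
This proves \eqref{dens}, and hence \eqref{EY}.

Finally, condition on $Y$ in \eqref{xi} and apply \eqref{local}. There is no error when $Y=0$, so \eqref{Ybar} bounds the expected error by $\varepsilon a^{-1/2}\omega(u)d^{-2}$. Substituting \eqref{EY} and \eqref{EY2}, and setting $Q_r=\lambda_ru+\mu_rA_1+\vartheta_rA_2$, we obtain
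\[
|\xi_{i,r}-w^{-1}g_r(u)|\le\varepsilon a^{-1/2}\omega(u)(kr)^{-2}.
\]
Summing over $r$, and over $i$ by \eqref{grid}, completes the proof.
\end{proof}

We now prove the theorem. For $n\in\mathbb Z$, put
\[
K(n)=G(u_{kn})+w^{-1}\sum_{r\ge1}g_r(u_{k(n-r)}).
\]
In \eqref{last}, approximate the first term by $G(u_{kn})$, using \eqref{cdf} and \eqref{grid} on $I$, and Lemma \ref{L1}(i) and the Gaussian tails of $G$ outside $I$. Approximate the second term by Lemma \ref{L3}. Since $P(t_1\le n)=0$ for $n<m$, the result is
\begin{equation}\label{master}
k\sum_{n\in\mathbb Z}|P(t_1\le n)-K(n)|\le\varepsilon(1+k/\sqrt a).
\end{equation}

For real $x$, we have $\lceil x\rceil=\sum_{n\in\mathbb Z}(\mathbf 1\{n\ge0\}-\mathbf 1\{x\le n\})$. Take expectations with $x=t_1$, and separately integrate against $G'(u)\,du$ with $x=(a+wu)/k$. By \eqref{master},
\begin{equation}\label{mean}
E[kt_1]=\int k\Big\lceil\frac{a+wu}k\Big\rceil G'(u)\,du-\sum_{r\ge1}\frac kw\sum_{i\in\mathbb Z}g_r(u_{ki})+O\big(\varepsilon(1+k/\sqrt a)\big).
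\end{equation}
Since $\int G'=1$, the integral equals $a+w\int uG'(u)\,du+k/2+\Theta$. As $p_2$ is odd, integration by parts gives
\[
w\int uG'(u)\,du=-\nu\int p_1\phi=-\frac{\tau^2}{2\delta}-\frac{l_0}\delta .
\]
For the double sum, we use the Euler--Maclaurin bound
\[
\Big|t\sum_{i\in\mathbb Z}g(x+it)-\int g\Big|\le\frac{t^2}{12}\int|g''|,
\]
valid for every $t>0$ and every Schwartz function $g$. With $t=k/w$, and because $Q_r$ is odd,
\[
\frac kw\sum_{i\in\mathbb Z}g_r(u_{ki})=\frac{\mu_r}\delta+O\Big(\frac{k^2}{a}(kr)^{-2}\Big)=\frac{\mu_r}\delta+O\Big(\frac1{ar^2}\Big).
\]
Inserting these evaluations in \eqref{mean} and comparing with \eqref{eta} proves \eqref{m1}.

Next, $P(M\le n)=\Phi(u_{kn})$. Taking differences in $n$ and using \eqref{master}, we get
\begin{align*}
\sum_n|P(t_1=n)-P(M=n)|
&\le2\sum_n|P(t_1\le n)-K(n)|+\int|G'-\phi|+\frac1w\sum_{r\ge1}\int|g_r'|\\
&\le\varepsilon+Ca^{-1/2}.
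\end{align*}
Since $t_2=\rho^{-1}(kt_1+h)+\psi(\rho^{-1}(kt_1+h))$ and $0\le\psi<1$, this and \eqref{m1} give \eqref{m2}. The optimality of the rate is proved at the end of the next subsection.

\subsection{Proof of Theorem \ref{osc} and optimality of the rate}

The series $\psi(x)-\frac12=\sum_{j\ge1}\sin(2\pi jx)/(\pi j)$ converges off the integers, with uniformly bounded partial sums. We may therefore integrate it term by term:
\[
\Theta=\frac k\pi\sum_{j\ge1}\frac1j\operatorname{Im}\big\{e^{2\pi\mathrm ija/k}\,\widehat G(2\pi js)\big\},\qquad
\widehat G(t)=\int e^{\mathrm itu}G'(u)\,du .
\]
Write $a^{-1/2}p_1+a^{-1}p_2=\sum_{d=0}^5c_dH_d$, where $c_d=O(a^{-1/2})$. Then
\[
\widehat G(t)=e^{-t^2/2}\Big\{1-\sum_{d=0}^5c_d(\mathrm it)^{d+1}\Big\}.
\]
The leading term gives the series in (i). The other terms contribute at most
\[
Cka^{-1/2}\sum_{j\ge1}s(1+js)^5e^{-2\pi^2j^2s^2}.
\]
This sum is bounded for $s\le1$, by comparison with an integral. For $s\ge1$ it is at most a constant times its first term. This proves (i).

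The amplitude of the first harmonic is
\begin{equation}\label{amp}
\Lambda=\frac k\pi e^{-2\pi^2s^2}=2\nu e^{-\kappa/2}\Big(\frac{\log a}{\log a-\log\log a+\kappa}\Big)^{1/2}.
\end{equation}
If $\kappa$ is bounded below, then $s\to\infty$ and $k/\sqrt a=\nu/s\to0$. The remainders in \eqref{m1} and in (i) tend to zero, and the harmonics with $j\ge2$ contribute $o(\Lambda)$. By \eqref{amp}, $\Lambda=2\nu e^{-\kappa/2}+o(1)$, which is bounded. This proves (ii).

If $\kappa\to-\infty$, then $\Lambda\to\infty$ and $s=O(\sqrt{\log a})$. Replacing $a$ by $a'\in[a,a+k]$ preserves admissibility and increases $s^2$ by at most $\nu^2$. The new amplitude $\Lambda'$ therefore lies in $[c\Lambda,\Lambda]$. The remainder in (i) is $o(\Lambda)$, uniformly in $a'$. So is the remainder in \eqref{m1}: it is $o(1)$ if $s\ge1$, while $k\le C\Lambda$ if $s<1$.

Choose $a'$ with $a'/k\equiv1/4\pmod1$. The nonzero terms of the series in (i) then alternate in sign and decrease in size, so their sum is at least $2\Lambda'/3$. For $a'/k\equiv3/4\pmod 1$, the sum is at most $-2\Lambda'/3$. This proves (iii).

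\medskip
We finally show that the rate $1/a$ in Theorem \ref{main} is optimal. Fix $k$, $m$ and a distribution satisfying (C1) and (C2). Compare the rule with $l\equiv1$ to the rule with $\tilde l(j)=1+j^{-2}$, marked by tildes. They have the same $\eta(k)$, and by (i), $\Theta$ is exponentially small for both. Let $a'=a\{1+(2a)^{-2}\}^{-1/\delta}$. For $j\le2a$ we have $\tilde b_j(a)\ge b_j(a')$, and therefore
\[
k\tilde t_1(a)\le kt_1(a')+\{k\tilde t_1(a)-2a\}^+ .
\]
The last term has mean $O(a^{-2})$ by \eqref{tail}. Consequently,
\[
\tilde D(a)-D(a')\le a'-a+O(a^{-2})=-\frac{1+o(1)}{4\delta a},
\]
so the two remainders cannot both be $o(1/a)$.

\subsection{Proof of Theorem \ref{round}}

Put $y=(kM+h)/\rho$. We have
\[
\sum_n|P(M=n+1)-P(M=n)|\le\int|\phi(u+1/s)-\phi(u)|\,du\le1/s .
\]
Averaging over the shifts $M,M+1,\dots,M+q-1$ therefore gives
\begin{equation}\label{avg}
\Big|R-\frac1q\sum_{i=0}^{q-1}E\,\psi\Big(y+\frac{ip}q+\frac{i\zeta}q\Big)\Big|\le\frac qs .
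\end{equation}
Suppose $\zeta\ne0$. Deleting $i\zeta/q$ changes the value of $\psi$ by at most $|\zeta|$, unless $y+ip/q$ is within $|\zeta|$ of an integer. In that exceptional case the change is at most one, and there is an integer congruent to $-ip$ modulo $q$ within $q|\zeta|$ of $qy$. Distinct $i$ give distinct integers.

Since $qy=pM+\zeta M+qh/\rho$, the number of exceptional $i$ is at most the number of points $(n-qh/\rho)/\zeta$, $n\in\mathbb Z$, that lie within $q+1$ of $a/k+sZ$. These points form a grid of spacing $1/|\zeta|$. By unimodality, the density of $a/k+sZ$ sums to at most $|\zeta|+1/s$ over any translate of the grid. The expected number of exceptional $i$ is thus at most $2(q+1)(|\zeta|+1/s)$.

It follows that deleting all the terms $i\zeta/q$ changes the average in \eqref{avg} by at most $5|\zeta|+4/s$. This is trivially true for $\zeta=0$ as well. Since $p$ and $q$ are coprime, Hermite's identity gives
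\[
\sum_{i=0}^{q-1}\psi\Big(y+\frac{ip}q\Big)=\frac{q-1}2+\psi(qy)=\frac{q-1}2+\psi\Big(\zeta M+\frac{qh}\rho\Big),
\]
and (i) follows.

The hypothesis of (ii) implies $s\to\infty$. By Dirichlet's approximation theorem, we can choose coprime $p,q$ with $1\le q\le\sqrt s$ and $|\zeta|\le1/\sqrt s$. The bound in (i) then tends to zero. Along a subsequence with $q\to\infty$, this gives $R\to1/2$ directly. Along a subsequence with $q$ constant, $s|\zeta|\to\infty$ by hypothesis. In that case $\zeta M+qh/\rho$ differs by at most $|\zeta|\to0$ from a normal variable whose standard deviation $s|\zeta|$ tends to infinity. It is therefore asymptotically uniform modulo one, and again $R\to1/2$. Every subsequence has a further subsequence of one of these two types, which proves (ii).

For (iii), Theorem \ref{osc}(i) shows that $\Theta$ is exponentially small. If $\rho$ is irrational, (ii) gives $R\to1/2$. If $k/\rho=p/q$, then (i) with $\zeta=0$ gives $R=R_0+O(a^{-1/2})$. Now apply \eqref{m2}.

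\section{Concluding Remarks}

The expected sample size of $\mathcal M(\rho,k)$ reflects two successive roundings. Rounding to a whole number of groups contributes $k/2+\Theta$, where $\Theta$ becomes visible at $k\sim2\pi\nu\sqrt{a/\log a}$. Rounding the final sample size contributes $R$, which accounts for the excess over the earlier lower bound in the published simulations.

The threshold concerns groups of equal size with a constant offset. It does not restrict procedures with data-dependent group sizes, such as that of Hall (1981). Two questions are left open: (i) an expansion of $E[t_2]$ to within $o(1)$ when $\rho=O(1/\sqrt{n^*})$, which requires further terms in \eqref{m1}; and (ii) expansions of regret and coverage probability that are likewise uniform in the group size.

\end{document}
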